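# Buying Few Data Entries under Privacy Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-minded data owner charges for access to her entry and insists on a level of differential privacy. Suppose that a real-valued query can be answered within error $\alpha$ from $q$ entries when privacy is ignored, and also within error $\alpha$ privately when all $n$ entries are bought. We show that these two guarantees need not combine, and we determine the worst-case loss in accuracy.

For large $q$, and $n$ large in terms of $q$, we construct such a query for which every private mechanism with error $\alpha\sqrt q/50$ buys $\Omega(n/(q^3\log^8 n))$ entries. A constant number of purchases can thus become a nearly linear number. The query has low global sensitivity but is not symmetric. Its cheap mechanism buys in two rounds, and the privacy level is stringent, $\varepsilon=\Theta(q\log n/n)$.

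Conversely, take any query with the two guarantees, over a finite domain and with personalised requirements in $(0,1]$. Then error $O(\alpha\sqrt q)$ is achievable privately with $O(q\log q)$ purchases, provided that the list of sellers is not published.

## 1 Introduction

A data marketplace lets a broker compute statistics on entries that belong to other people. The broker pays for each entry that it reads, and it must protect the people concerned when it releases an answer.

Consider a broker with a small budget and a large population. It faces two difficulties. The first is *access*: the answer must be inferred from the few entries that the budget covers. The second is *privacy*: the answer must depend only weakly on each entry. Sublinear algorithms address the first difficulty and differential privacy addresses the second. The two appear to help each other, since an entry that is rarely bought is rarely exposed.

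Ghosh and Roth (2011) studied markets in which owners are paid for lost privacy. Zhang, Beltran and Liu (2020) introduced *single-minded* owners, who charge a fixed price for access and treat their privacy requirement as a hard constraint. In that model an owner's price does not depend on how well she is protected, once her requirement is met. They analyse counts, medians and linear predictors, and ask about more general queries.

Their model raises a basic question. Privacy does not change the price of an entry, but does it change how many entries the broker needs? If a query is cheap without privacy, and can be answered privately when money is no object, can it be answered cheaply and privately?

**Contribution.** We answer this question for real-valued queries. Assume that error $\alpha$ is achievable with $q$ purchases, and separately that it is achievable privately.

- *The bill can become nearly linear* (Theorem 1). For large $q$, $\varepsilon=1/k$ with $k\ge Cq^2\log^7k$, and $n\ge Ckq\log k$, there is such a query for which private error $\alpha\sqrt q/50$ needs $\Omega(k/(q^2\log^7k))$ purchases. At the largest permitted $k$ this is $\Omega(n/(q^3\log^8 n))$. The bound allows adaptive purchases, secret sampling and approximate privacy.
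- *The factor $\sqrt q$ is optimal* (Theorem 2). For all personalised requirements in $(0,1]$, our mechanism SquareRootQuery is private, has error $O(\alpha\sqrt q)$, and makes $O(q\log q)$ purchases. It keeps the sellers secret, and we do not bound its running time.

The cheap mechanism in Theorem 1 buys in two rounds. If it must choose all sellers at once, a gap of $\tilde O(\sqrt n)$ against $\tilde\Omega(n)$ remains (Corollary 2). Symmetric queries such as counts and medians have at most a quadratic gap (Proposition 1).

The lower bound alternates two kinds of step. One changes a few entries, which a private mechanism cannot notice. The other changes many entries in a way that a cheap mechanism cannot notice. Each round of steps raises the true answer. An expansion property stops many rounds from being carried out by a few changes to any one dataset, so the query still has low sensitivity.

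**Related work.** The closest result is due to Blocki, Fichtenberger, Grigorescu and Mukherjee (2025). They give a vector-valued problem on $M$ bits that takes $O(M^{2/3}\log M)$ bit queries without privacy and $\Omega(M/\log M)$ with it. Our gap is constant against nearly linear, and the output is a single number. Their $\varepsilon$ is constant and ours is small. For real-valued queries, Theorem 2 shows that a constant $\varepsilon$ costs only a constant factor in error.

Real-valued queries of low sensitivity have been the favourable case. Blocki, Grigorescu, Mukherjee and Zhou (2023) make approximation algorithms for them private when the accuracy can be tuned. Tětek (2024) adds noise calibrated to the approximation error. The $1/\varepsilon$ branch of Theorem 2 follows these ideas. Theorem 1 shows that an estimator matching the accuracy of the Laplace mechanism is not enough. Linder, Raskhodnikova, Smith and Steinke (2025) count a different resource, namely evaluations of an unknown function on a known dataset.

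We use several known techniques. Lemma 3 is a random-code argument for list recovery (see Guruswami, Umans and Vadhan, 2009). Lemma 4 uses moment matching from support-size lower bounds (Raskhodnikova et al., 2009; Valiant and Valiant, 2011; Wu and Yang, 2019). Lemma 5 is related to the square-root bound for decision trees of O'Donnell and Servedio (2007). Proposition 1 adapts the small-range argument of Chailloux (2019).

## 2 Preliminaries

**PDP queries.** A *dataset* is a tuple $x\in\Sigma^n$, where $\Sigma$ is finite. A *query* is a function $\varphi\colon\Sigma^n\to\mathbb R$. Its *sensitivity* is the largest change caused by altering one entry.

**Definition 1** (Jorgensen, Yu and Cormode, 2015). A randomised function $A$ is *$\vec\varepsilon$-PDP* if
$$\Pr(A(x)\in E)\le e^{\varepsilon_i}\Pr(A(y)\in E)$$
for every event $E$ and all $x,y$ that differ only in entry $i$.

If all $\varepsilon_i$ equal $\varepsilon$, we say *$\varepsilon$-DP*. If an additive term $\zeta$ is allowed on the right, we say *$(\varepsilon,\zeta)$-DP*. Adding Laplace noise $\mathrm{Lap}(\Delta/\varepsilon)$ to a query of sensitivity $\Delta$ is $\varepsilon$-DP (Dwork et al., 2006).

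**Lipschitz envelopes.** We use the following construction of McShane (1934).

**Lemma 1.** *Let $d$ be a metric on $\Sigma^n$, and suppose that $|f(x)-f(y)|\le a(1+d(x,y))$ for all $x,y$. Then $\tilde f(x)=\min_y\{f(y)+a\,d(x,y)\}$ satisfies $f-a\le\tilde f\le f$ and $|\tilde f(x)-\tilde f(y)|\le a\,d(x,y)$.*

*Proof.* Taking $y=x$ gives $\tilde f\le f$, and the hypothesis gives $\tilde f\ge f-a$. A minimum of $a$-Lipschitz functions is $a$-Lipschitz. ∎

We write $\mathrm{TV}$ for total variation distance and $[N]$ for $\{1,\dots,N\}$.

## 3 Data query mechanisms

Owner $i$ holds an entry $x_i$, a valuation $\theta_i\in[\underline\theta,\overline\theta]$ and a requirement $\varepsilon_i$. Following Zhang et al. (2020), we assume:

**(A1)** Owner $i$ sells her entry for any payment of at least $\theta_i$, provided that her requirement is met.

**(A2)** Requirements are known to the broker, and purchased entries are genuine.

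**(A3)** Valuations are drawn independently of the data.

**Definition 2.** A *query mechanism* is a randomised procedure that buys entries one at a time and then releases a real number. Each choice of seller may depend on the entries already bought. If no choice does, the mechanism is *one-shot*. A mechanism $A$ is *$(\alpha,\delta)$-PAC* if $\Pr(|A(x)-\varphi(x)|<\alpha)\ge\delta$ for every $x$.

*Remark:* Privacy refers to the released number, as a function of the whole dataset. The list of sellers is not published. This only strengthens our lower bounds, but it is an assumption of our upper bounds.

Let $d_{\vec\varepsilon}(x,y)=\sum_{i:x_i\ne y_i}\varepsilon_i$. Group privacy shows that a privately answerable query is close to a Lipschitz one.

**Lemma 2.** *Let $\vec\varepsilon\in(0,1]^n$, and suppose that $\varphi$ has an $\vec\varepsilon$-PDP, $(\alpha,0.9)$-PAC mechanism. Then $d_{\vec\varepsilon}(x,y)\le2$ implies $|\varphi(x)-\varphi(y)|<2\alpha$. Moreover, some $\tilde\varphi$ satisfies $|\tilde\varphi-\varphi|\le2\alpha$ and $|\tilde\varphi(x)-\tilde\varphi(y)|\le2\alpha\,d_{\vec\varepsilon}(x,y)$ for all $x,y$.*

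*Proof.* Let $d_{\vec\varepsilon}(x,y)\le 2$. On input $y$, the answer is within $\alpha$ of $\varphi(x)$ with probability at least $0.9e^{-2}>0.1$. It is within $\alpha$ of $\varphi(y)$ with probability at least $0.9$. These events intersect, which proves the first claim.

For general $x,y$, split the differing entries into groups of weight at most 2, all but one of weight more than 1. This gives $|\varphi(x)-\varphi(y)|\le2\alpha(1+d_{\vec\varepsilon}(x,y))$. Apply Lemma 1. ∎

## 4 A query that privacy makes expensive

Fix integers $q\ge216$ and $k\ge q$, and put
$$s=\lfloor\sqrt{q/6}\rfloor\ge6,\qquad N=4ks,\qquad h=\lceil2\log_2N\rceil,\qquad R=sh .$$
Note that $R<N$.

**The owners.** There are $N$ *pointers* and $RN$ *cells*. Any further owners are ignored.

- Cell $(r,y)$, for $r\in[R]$ and $y\in[N]$, holds a bit $v_{r,y}$. The cells with a given $r$ form *table $r$*.
- Pointer $j\in[N]$ holds an address $a_j\in[N]$ and mask bits $\mu_{j,1},\dots,\mu_{j,R}$.

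Formally $\Sigma=[N]\times\{0,1\}^R$, and a cell's bit is the last bit of its entry. Entries therefore have $O(\sqrt q\log k)$ bits.

The query uses public permutations $\pi_{j,r}$ of $[N]$. With address $a$, pointer $j$ *visits* the cell $(r,\pi_{j,r}(a))$ in each table $r$. For a set $T$ of cells, call $j$ *$T$-heavy* if some address makes it visit at least $h$ cells of $T$.

**Lemma 3.** *The permutations can be chosen so that, for every set $T$ of at most $k$ cells, fewer than $k$ pointers are $T$-heavy.*

*Proof.* Choose the permutations independently and uniformly. It suffices to treat $|T|=k$.

Fix $j$ and $a$. The number of visits to $T$ is a sum of independent indicators with total mean $k/N\le1/4$. It is at least $h$ with probability at most $4^{-h}\le N^{-4}$. Hence each pointer is $T$-heavy with probability at most $N^{-3}$, independently of the others.

At least $k$ pointers are $T$-heavy with probability at most $\binom Nk N^{-3k}\le N^{-2k}$. There are at most $(RN)^k<N^{2k}$ sets $T$, so a union bound finishes the proof. ∎

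**The query.** Fix such permutations and define
$$B_{j,r}=\mu_{j,r}\oplus v_{r,\pi_{j,r}(a_j)},\qquad \psi(x)=\frac1{Nh}\sum_{j,r}B_{j,r}\in[0,s].$$

Suppose that at most $k$ entries change, and let $T$ be the set of changed cells. Fewer than $2k$ pointers are changed or $T$-heavy, and each of these alters the sum by at most $R$. Every other pointer alters it by at most $h$. So $\psi$ changes by at most $(2kR+Nh)/(Nh)\le2$.

Apply Lemma 1 with $a=2$ and with $d$ equal to Hamming distance divided by $k$. The resulting query $\varphi$ has sensitivity at most $2/k$ and satisfies
$$\max\{0,\psi-2\}\le\varphi\le\psi. \tag{1}$$

Lemma 3 prevents the pointers from concentrating on a few cells in many tables at once. They can still concentrate in any one table. The next lemma shows that this can be hidden. Its proof is in Appendix A.

**Lemma 4.** *Let $u$ be uniform on $[N]$. Let $t\ge1$ and $\eta,\gamma\in(0,1)$, and let $L$ be an integer with $2^L\ge220t/\gamma$. Put $m=\lfloor\eta t/(4L^4)\rfloor$, and suppose that $m\ge4/\gamma$. Then there are random distributions $w,w'$ on $[N]$ such that:*

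1. *$\mathbb E\,\mathrm{TV}(w,u)\le\eta$;*
2. *$\mathbb E\,|\mathrm{supp}\,w'|\le3t$;*
3. *$\mathrm{TV}(\mathbb E\,w^{\otimes m},\,\mathbb E\,w'^{\otimes m})\le\gamma$.*

**Theorem 1.** *There are absolute constants $C,c>0$ with the following property. Let $q\ge216$, $k\ge Cq^2\log^7k$ with $k\geq q$, and $n\ge Ckq\log k$. Put $\varepsilon=1/k$ and $\alpha=5$. Then $\varphi$ is a query on $n$ owners such that:*

1. *the Laplace mechanism is $\varepsilon$-DP and $(\alpha,0.9)$-PAC;*
2. *a non-private mechanism with at most $q$ purchases, made in two rounds, is $(\alpha,0.9)$-PAC;*
3. *for $\zeta\le\varepsilon$, every $(\varepsilon,\zeta)$-DP mechanism that is $(\alpha\sqrt q/50,\,2/3)$-PAC makes at least $ck/(q^2\log^7k)$ purchases in expectation on some dataset.*

*Proof.* The construction uses $N(R+1)=O(kq\log k)$ owners, so it fits when $C$ is large.

For (1), the noise is $\mathrm{Lap}(2)$. Its magnitude is at least 5 with probability $e^{-5/2}<0.1$.

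For (2), draw $3s^2$ independent uniform pairs $(j,r)$. For each pair, buy the pointer and then the cell that it visits in table $r$. This takes at most $6s^2\le q$ purchases. Output $s$ times the average of the bits $B_{j,r}$. The output has mean $\psi(x)$ and variance at most $1/12$. Chebyshev's inequality and the bounds $\psi-2\le\varphi\le\psi$ give the claim.

For (3), apply Lemma 4 with
$$\gamma=\frac1{100R},\qquad t=\gamma k,\qquad \eta=\frac{\gamma k}N,\qquad L=\lceil\log_2(220k)\rceil .$$
Then $m=\lfloor\gamma^2k/(16sL^4)\rfloor$. For large $C$ the hypotheses of the lemma hold, and
$$\gamma m=\Omega\!\left(\frac{k}{s^4h^3L^4}\right)=\Omega\!\left(\frac k{q^2\log^7k}\right).$$

Suppose that $A$ is private and accurate as in (3), and makes at most $\gamma m$ purchases in expectation on every dataset. Say that $A$ *accepts* if its answer is at least $s/3$. We use two facts.

- Changing one entry changes the acceptance probability by at most $1-e^{-\varepsilon}+\zeta\le2/k$.
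- Stopping $A$ when it attempts an $(m+1)$st purchase changes the acceptance probability by at most $\gamma$, by Markov's inequality.

*Hybrid distributions.* Let $0\le\ell\le R$, let $r\in[R]$, and let $\nu$ be a random distribution on $[N]$. Generate a dataset from $D(\ell,r,\nu)$ as follows.

1. Draw all cell bits independently and uniformly.
2. Independently draw $\nu$, and then draw $y_1,\dots,y_N$ independently from $\nu$.
3. Set $a_j=\pi_{j,r}^{-1}(y_j)$, so that pointer $j$ visits $(r,y_j)$.
4. Choose the masks so that, for all $j$ and $r'$, we have $B_{j,r'}=1$ exactly when $r'\le\ell$.

When $\nu=u$, the addresses are independent and uniform whatever $r$ is. We denote this distribution by $D(\ell)$.

For each $r\in[R]$, consider the sequence
$$D(r-1),\quad D(r-1,r,w),\quad D(r-1,r,w'),\quad D(r,r,w'),\quad D(r,r,w),\quad D(r).$$
We bound the change in acceptance probability at each of its five steps.

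*First and fifth steps.* Use the same cell bits on both sides. Given $w$, couple each $y_j$ optimally with a uniform draw. The two datasets differ in at most $N\eta=\gamma k$ pointers in expectation. Each of these steps therefore costs at most $2\gamma$.

*Second and fourth steps.* The stopped mechanism can be simulated from $m$ draws of $\nu$. The simulator generates all cell bits itself. Whenever a new pointer $j$ is bought, it uses the next draw as $y_j$ and computes the address and masks. This is exact even for adaptive purchases, because the $y_j$ are i.i.d. given $\nu$ and independent of the cell bits. By Lemma 4(3), and allowing for the stopping on both sides, each of these steps costs at most $3\gamma$.

*Third step.* Flip $v_{r,y}$ for every $y\in\mathrm{supp}\,w'$, and leave all other entries alone. Every $B_{j,r}$ turns from 0 to 1, and no other $B_{j,r'}$ changes. The cell bits are still uniform and independent of $w'$ and the addresses. So the flip carries $D(r-1,r,w')$ to $D(r,r,w')$. It changes at most $3t=3\gamma k$ entries in expectation, and costs at most $6\gamma$.

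Summing over all steps and all $r$, the acceptance probabilities under $D(0)$ and $D(R)$ differ by at most $16\gamma R=0.16$.

On the other hand, $\alpha\sqrt q/50=\sqrt q/10\le s/3$. Under $D(0)$ we have $\varphi=0$, so $A$ accepts with probability at most $1/3$. Under $D(R)$ we have $\varphi\ge s-2\ge2s/3$, so $A$ accepts with probability at least $2/3$. This is a contradiction. ∎

We now take the largest permitted $k$ and express the result as a budget. As in Zhang et al. (2020), *individual rationality* means that each owner's expected payment covers her expected cost. *Budget feasibility* means that the expected total payment is at most the budget. We require both on every dataset.

**Corollary 1.** *Let $q\ge216$, let $n$ be sufficiently large in terms of $q$, and let $\underline\theta>0$. There is a query satisfying parts (1) and (2) of Theorem 1 with $\varepsilon=\Theta(q\log n/n)$. Without privacy, a truthful and individually rational mechanism is $(\alpha,0.9)$-PAC with budget $q\overline\theta$. Every individually rational, budget feasible, $\varepsilon$-DP mechanism that is $(\alpha\sqrt q/50,2/3)$-PAC needs a budget of*
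$$\Omega\!\left(\frac{\underline\theta\,n}{q^3\log^8n}\right).$$

*Proof.* Take $k=\lfloor n/(Cq\log n)\rfloor$. The cheap mechanism posts the price $\overline\theta$ to the owners that it selects.

For the lower bound, (A3) lets us treat the valuations as part of the mechanism's randomness. Individual rationality makes the expected payment at least $\underline\theta$ times the expected number of purchases. Apply Theorem 1(3). ∎

The auction of Zhang et al. selects all sellers at once. A nearly quadratic gap survives this restriction. The proof is in Appendix B.

**Corollary 2.** *Fix $K\ge1$. For all large $n$ there are a query, an error $\alpha$ and a level $\varepsilon=\Theta(\log n/n)$ with the following properties. The Laplace mechanism is $\varepsilon$-DP and $(\alpha,0.9)$-PAC. A non-private one-shot mechanism with $O(\sqrt{n\log n})$ purchases is $(\alpha,0.9)$-PAC. Every $\varepsilon$-DP, $(K\alpha,2/3)$-PAC mechanism makes $\Omega(n/\log^8n)$ purchases in expectation on some dataset. The implied constants depend on $K$.*

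## 5 SquareRootQuery (SRQ)

We now show that the factor $\sqrt q$ is the worst possible. The reason is that a cheap query of low sensitivity cannot have a large range.

**Lemma 5.** *Let $f\colon\{0,1\}^n\to\mathbb R$ have sensitivity at most $\Delta$, and let $a>0$. Suppose that a randomised procedure reads at most $q\ge1$ coordinates and, on every input $z$, outputs a value within $a$ of $f(z)$ with probability at least $0.999$. Then*
$$|f(1,\dots,1)-f(0,\dots,0)|\le72\,(a\sqrt q+\Delta q).$$

*Proof.* For $\omega\in[0,\pi/2]$, let $P_\omega$ make the coordinates independent, each equal to 1 with probability $\sin^2\omega$. Put $W=10(a+\Delta\sqrt q)$.

We first claim that, under each $P_\omega$, some interval of length $W$ contains $f$ with probability at least $0.8$. Let $p$ be the least value with $\Pr(f\le p)\ge0.1$. If $[p,p+W]$ does not work, then $\Pr(f>p+W)\ge0.1$.

In that case let $g$ be $(f-p)/W$ clipped to $[0,1]$. It takes each of the values 0 and 1 with probability at least $0.1$, so $\mathrm{Var}\,g\ge0.05$.

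Let $\tau$ be the transcript of the procedure, including its coins. Transforming the output in the same way gives a function of $\tau$ that predicts $g$ with mean squared error at most $(a/W)^2+0.001$. This bounds $\mathbb E\,\mathrm{Var}(g\mid\tau)$.

Since $P_\omega$ is a product measure, each coordinate read changes the conditional expectation of $g$ by at most $\Delta/W$. Orthogonality of martingale increments gives $\mathrm{Var}\,\mathbb E(g\mid\tau)\le q(\Delta/W)^2$. Hence $\mathrm{Var}\,g\le0.011$. This contradiction proves the claim.

Widen the interval by $a$ at each end, and call the result $J_\omega$. Under $P_\omega$, the output lies in $J_\omega$ with probability at least $0.799$.

The Hellinger affinity of one coordinate under $P_\omega$ and $P_{\omega'}$ is $\cos(\omega-\omega')$. By induction on the depth, the affinity of the two transcripts is at least $\cos^q(\omega-\omega')$. Their total variation distance is therefore at most
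$$\sqrt{1-\cos^{2q}(\omega-\omega')}\le\sqrt q\,|\omega-\omega'| .$$
So $J_\omega$ and $J_{\omega'}$ intersect whenever $|\omega-\omega'|\le1/(2\sqrt q)$.

It follows that a chain of at most $6\sqrt q$ intersecting intervals, each of length $W+2a$, joins $J_0$ to $J_{\pi/2}$. These two intervals contain $f(0,\dots,0)$ and $f(1,\dots,1)$, respectively. ∎

Now let $\vec\varepsilon\in(0,1]^n$ and $q\ge2$. Suppose that $\varphi$ has an $(\alpha,0.9)$-PAC mechanism $A_0$ with at most $q$ purchases, and also an $\vec\varepsilon$-PDP, $(\alpha,0.9)$-PAC mechanism. Take $\tilde\varphi$ from Lemma 2. The median of a constant number of runs of $A_0$ is within $3\alpha$ of $\tilde\varphi$ with probability at least $0.999$.

Apply Lemma 5 to the cube of datasets that agree with $x$ or with $y$ in each entry. If $x$ and $y$ differ only at owners with $\varepsilon_i\le\lambda$, we obtain
$$|\tilde\varphi(x)-\tilde\varphi(y)|=O(\alpha\sqrt q+\alpha\lambda q). \tag{2}$$
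Taking $\lambda=1$ shows that all values of $\tilde\varphi$ lie in an interval $I$ of length $C_1\alpha q$, for an absolute constant $C_1\ge16$. From now on, put
$$\lambda=\max\{q^{-1/2},\min_i\varepsilon_i\},\qquad b=\frac{16\alpha}\lambda,\qquad \beta=\frac1{4C_1q}.$$

**Algorithm 1: SRQ**

1. Never buy from an owner with $\varepsilon_i<\lambda$. Treat her entry as a fixed default value, and call the resulting dataset $x^\circ$.
2. Run $A_0$ on $x^\circ$ independently $O(\log q)$ times, enough for the median to fail with probability at most $\beta$. Let $Z$ be the median, clipped to $I$.
3. With probability $0.05$, replace $Z$ by a uniform point of $I$.
4. Release $Z+\mathrm{Lap}(b)$.

**Theorem 2.** *Let $\vec\varepsilon\in(0,1]^n$ and $q\ge2$. Suppose that $\varphi\colon\Sigma^n\to\mathbb R$ has an $(\alpha,0.9)$-PAC mechanism with at most $q$ purchases, and an $\vec\varepsilon$-PDP, $(\alpha,0.9)$-PAC mechanism. Then SRQ is $\vec\varepsilon$-PDP, makes $O(q\log q)$ purchases, and is $(\alpha',0.9)$-PAC with*
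$$\alpha'=O\!\left(\alpha\cdot\min\left\{\sqrt q,\ \frac1{\min_i\varepsilon_i}\right\}\right).$$

*Proof.* Call the value from step 2 *good* if it is within $3\alpha$ of $\tilde\varphi(x^\circ)$. It is good with probability at least $1-\beta$.

*Accuracy.* If step 1 drops any owner, then $\lambda=q^{-1/2}$, and (2) gives $|\tilde\varphi(x)-\tilde\varphi(x^\circ)|=O(\alpha/\lambda)$. With probability at least $0.95(1-\beta)(1-e^{-4})>0.9$, the value is good, it is not replaced, and the noise is smaller than $4b$. The total error is then $O(\alpha/\lambda)$.

*Privacy.* Dropped owners do not affect the answer. Let $x,y$ differ only at an owner with $\varepsilon_i\ge\lambda$. Let $F_x$ be the density of the value from step 2 plus $\mathrm{Lap}(b)$. Let $G$ be the density of a uniform point of $I$ plus $\mathrm{Lap}(b)$. The answer has density $0.95F_x+0.05G$.

Good values for $x$ and for $y$ differ by at most $3\alpha+2\alpha+3\alpha=8\alpha$. The Laplace densities centred at them are therefore within a factor $e^{8\alpha/b}=e^{\lambda/2}$.

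Since $b\le|I|$, a uniform point of $I$ is within $b$ of any given $z\in I$ with probability at least $b/|I|$. Hence the Laplace density centred at $z$ is at most $(e|I|/b)\,G$. Separating good values from the others gives
$$F_x\le\frac{e^{\lambda/2}}{1-\beta}\,F_y+\beta\,\frac{e|I|}b\,G\le e^\lambda F_y+\frac\lambda{19}\,G .$$
The last step uses $\beta\le\lambda/4$ and $\beta e|I|/b=e\lambda/64$. Therefore
$$0.95F_x+0.05G\le0.95e^\lambda F_y+0.05(1+\lambda)G\le e^{\lambda}(0.95F_y+0.05G).\qquad∎$$

Posting the price $\overline\theta$ makes SRQ truthful and individually rational, with budget $O(\overline\theta q\log q)$.

The asymmetry of the query in Section 4 is essential. A query is *symmetric* if permuting the entries does not change it. The following simple bound is proved in Appendix C.

**Proposition 1.** *If $\varphi$ is symmetric and satisfies the hypotheses of Theorem 2, then it has an $\vec\varepsilon$-PDP, $(18\alpha,0.9)$-PAC mechanism with $O(q^2)$ purchases.*

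## 6 Conclusion

For single-minded owners, privacy leaves the price of an entry unchanged, but it can raise the number of entries needed from a constant to nearly $n$. A broker who keeps to $O(q\log q)$ purchases loses a factor $\Theta(\sqrt q)$ in accuracy in the worst case over real-valued queries and requirements in $(0,1]$.

Two questions remain open. Our lower bound is about $1/\varepsilon$, so it is nearly linear only for very small $\varepsilon$. We do not know whether it can be superpolynomial in $q$ and $1/\varepsilon$. We also do not know whether the gap can be more than polynomial when the cheap mechanism is one-shot.

## References

- Blocki, J., Fichtenberger, H., Grigorescu, E., and Mukherjee, T. (2025). Differential privacy and sublinear time are incompatible sometimes. *ITCS*. arXiv:2407.07262.
- Blocki, J., Grigorescu, E., Mukherjee, T., and Zhou, S. (2023). How to make your approximation algorithm private. *APPROX/RANDOM*.
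- Chailloux, A. (2019). A note on the quantum query complexity of permutation symmetric functions. *ITCS*.
- Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- Ghosh, A., and Roth, A. (2011). Selling privacy at auction. *EC*.
- Guruswami, V., Umans, C., and Vadhan, S. (2009). Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*.
- Jorgensen, Z., Yu, T., and Cormode, G. (2015). Conservative or liberal? Personalized differential privacy. *ICDE*.
- Linder, E., Raskhodnikova, S., Smith, A., and Steinke, T. (2025). Privately evaluating untrusted black-box functions. *STOC*.
- McShane, E. J. (1934). Extension of range of functions. *Bulletin of the AMS*.
- O'Donnell, R., and Servedio, R. (2007). Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*.
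- Raskhodnikova, S., Ron, D., Shpilka, A., and Smith, A. (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*.
- Tětek, J. (2024). Additive noise mechanisms for making randomized approximation algorithms differentially private. *APPROX/RANDOM*.
- Valiant, G., and Valiant, P. (2011). Estimating the unseen. *STOC*.
- Wu, Y., and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*.
- Zhang, M., Beltran, F., and Liu, J. (2020). Selling data at an auction under privacy constraints. *UAI*. arXiv:2005.09248.

## Appendix A. Proof of Lemma 4

*A signed measure.* Put $\rho=\eta/(2L^4)$, and define the linear functional
$$\mathcal L(p)=p(0)+\rho p'(0)-p(\rho).$$
The Markov brothers' inequality states that $\max_{[0,1]}|p'|\le2L^2\max_{[0,1]}|p|$ for polynomials of degree at most $L$. Applying it twice, together with Taylor's theorem, gives
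$$|\mathcal L(p)|\le2\rho^2L^4\max_{[0,1]}|p|=\rho\eta\max_{[0,1]}|p|$$
for such polynomials.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma^+-\sigma^-$ on $[0,1]$ with total variation $\|\sigma\|\le\rho\eta\le1$ such that $\int p\,d\sigma=\mathcal L(p)$ whenever $\deg p\le L$.

Let $f_j(z)=e^{-z}z^j/j!$ and $e_j=\int f_j\,d\sigma-\mathcal L(f_j)$. For $j\ge1$,
$$e_j=\int f_j\,d\sigma+f_j(\rho)-\rho\,\mathbf 1[j=1].$$
Expand each $f_j$ in powers $z^i$. The powers with $i\le L$ contribute nothing to $e_j$. For $i>L$ we have $|\int z^i\,d\sigma-\mathcal L(z^i)|\le2$. The absolute values of the coefficients of $z^i$, summed over $j$, total $2^i/i!$. Hence
$$\sum_j|e_j|\le2\sum_{i>L}\frac{2^i}{i!}\le2e^4\,2^{-L}\le\frac\gamma{2t}. \tag{3}$$

*The distributions.* Given a finite measure $\kappa$ on $[0,1]$, draw weights from a Poisson process of intensity $\kappa$. Place each weight at an independent uniform point of $[N]$, and call the resulting random measure $M(\kappa)$. Define
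$$\Lambda=t\rho\,u+M(t\sigma^-),\qquad \Lambda'=M(t\delta_\rho+t\sigma^+),$$
where $\delta_\rho$ is the unit mass at $\rho$. Let $w$ and $w'$ be their normalisations. If $\Lambda'=0$, let $w'$ be a fixed point mass.

The distance $\mathrm{TV}(w,u)$ is at most the mass of $M(t\sigma^-)$ divided by $t\rho$. Its expectation is at most $\|\sigma\|/\rho\le\eta$, which proves (1). The expected support size of $w'$ is at most $t(1+\|\sigma\|)+1\le3t$, which proves (2).

*Indistinguishability.* Given $\Lambda$, draw a multiset in which the elements $y$ have independent Poisson multiplicities of mean $\Lambda(y)$. Do the same for $\Lambda'$.

Each multiset is a union of *clusters*, where a cluster of size $j$ consists of $j$ copies of an independent uniform point. By Poisson thinning, the numbers of clusters of sizes $j=1,2,\dots$ are independent Poisson variables. Their means on the two sides are
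$$t\rho\,\mathbf 1[j=1]+t\int f_j\,d\sigma^-\qquad\text{and}\qquad tf_j(\rho)+t\int f_j\,d\sigma^+ .$$
These differ by $t|e_j|$. By (3), the two multisets can be coupled to be equal except with probability $\gamma/2$.

The size of the first multiset dominates a Poisson variable of mean $t\rho\ge2m\ge8/\gamma$. By Chebyshev's inequality, it is below $m$ with probability at most $\gamma/2$.

List each multiset in uniformly random order, using the same order when they are equal. If a list has fewer than $m$ points, extend it with independent draws from $w$ or $w'$, respectively. The first $m$ points of the two lists have laws $\mathbb E\,w^{\otimes m}$ and $\mathbb E\,w'^{\otimes m}$, and they agree except with probability $\gamma$. This proves (3). ∎

## Appendix B. Proof of Corollary 2

Take the query of Corollary 1 with $q=\lceil430K\rceil^2$, and put $\alpha=43$. Since $K\alpha\le\sqrt q/10$, the two claims about private mechanisms follow from Theorem 1.

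For the one-shot mechanism, select each pointer and each cell independently with probability $p=10s^3/\sqrt N$. Sum $B_{j,r}$ over the pairs $(j,r)$ whose pointer and visited cell were both selected, and divide by $p^2Nh$.

Let $T$ consist of the $k$ most visited cells. By Lemma 3, they receive at most $kR+Nh\le2Nh$ visits. These visits contribute at most 2 to $\psi$. Their contribution to the estimate is nonnegative with mean at most 2, so it is below 40 with probability at least $0.95$.

Every other cell receives at most $NR/k=4sR$ visits. Each remaining pair therefore shares an owner with at most $5sR$ other remaining pairs, and no two pairs share both owners. This part of the estimate is unbiased, with variance at most
$$\frac{NR/p^2+5sNR^2/p}{(Nh)^2}=\frac s{Nhp^2}+\frac{5s^3}{Np}\le0.02$$
for large $n$. Its error is below 1 with probability at least $0.98$.

The expected number of selected owners is $pN(R+1)=O(\sqrt{n\log n})$. If more than 50 times this number are selected, buy nothing and output 0. This happens with probability at most $0.02$. Since $|\psi-\varphi|\le2$, the total error is below 43 with probability at least $0.9$. ∎

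## Appendix C. Proof of Proposition 1

Amplify the cheap mechanism to confidence $0.999$, and apply it to a randomly permuted dataset. This gives an estimator $H$ that reads $q'=O(q)$ uniformly random distinct positions. If $n<1000q'^2$, buy all entries and use the given private mechanism. Otherwise put $r=\lfloor n/(1000q'^2)\rfloor$.

A change of $2r$ entries is seen by $H$ with probability at most $0.002$, so it moves $\varphi$ by less than $2\alpha$.

Let $k$ be the largest integer such that the $k$ smallest requirements sum to at most 2. By symmetry and Lemma 2, any change of $k$ entries also moves $\varphi$ by less than $2\alpha$. Every owner outside these $k$ has $\varepsilon_i>2/(k+1)\ge1/k$. With $k'=\max\{k,2r\}$, Lemma 1 gives a query $\varphi'$ within $2\alpha$ of $\varphi$ whose sensitivity is at most $2\alpha/k'$.

The mechanism is as follows.

1. Replace the entries of the $k$ most private owners by a default value, obtaining $x^\circ$.
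2. Split the owners into $O(q^2)$ blocks, each of size between $r$ and $2r$.
3. In each block, choose one entry of $x^\circ$ uniformly and copy it across the block, obtaining $x^*$.
4. Release $\varphi'(x^*)+\mathrm{Lap}(4\alpha)$.

*Accuracy.* Except with probability $0.001$, the positions read by $H$ lie in distinct blocks. In that case $H$ sees the same distribution on $x^*$ as on $x^\circ$. Hence $|\varphi(x^*)-\varphi(x^\circ)|<2\alpha$ with probability at least $0.997$. The noise is smaller than $12\alpha$ with probability above $0.95$. On these events the total error is below $18\alpha$.

*Privacy.* Fix the choices in all blocks but one, of size $b\le k'$. Any two values of that block's chosen entry give output densities within a factor $e^{b/(2k')}$. A given owner is chosen with probability $1/b$. So changing her entry changes the density by a factor of at most
$$1+\frac{e^{b/(2k')}-1}{b}\le1+\frac1{k'}\le e^{1/k}.$$
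This meets the requirement of every owner whose entry is used. ∎
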